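\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Limits of Polynomial Threshold Screenings in Sparse Binary Response Regressions with Multivariate Normal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least-square screening uses only the sample covariances between a binary response and the predictors. We ask how much a more elaborate rule can gain. The $p$ predictors are normal with a correlation matrix of bounded norm, and the link is arbitrary. The coefficients are random, independent and symmetric. About $k=p^{\alpha}$ of them are nonzero, $0<\alpha<1$, each of size $O(k^{-1/2})$, and the sample size $n$ has order $k\log(p/k)$. The competing rules threshold or rank arbitrary polynomials in the whole design matrix, of degree up to a small power of $p$. Below an explicit sample size, no such thresholding rule retains an asymptotically larger fraction of the active predictors than least-square screening with the same expected list size. For coefficients of equal magnitude this sample size is a sharp threshold for lists of size $n$: above it least-square screening retains almost all active predictors, and below it every such ranking retains almost none. For independent predictors and finitely many magnitudes, the corresponding limit is attained, away from critical sample sizes, by iterated screening with known link and coefficient distribution. The bounds concern actual selection probabilities and use no hardness conjecture.
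\end{abstract}

\end{frontmatter}

\section{Introduction}

When predictors far outnumber individuals, an analysis usually starts by discarding most of them. Sure independence screening (Fan and Lv, 2008; Fan and Song, 2010) does so by fitting one predictor at a time. For a binary response and normal predictors, Chang (2014) studies the population slopes of these misspecified fits, in the tradition of Brillinger (1983) and Li and Duan (1989). In the simulations of that paper, least-square screening (LeSS) selects as well as logit and probit screening, and it is recommended for its speed. That comparison is among marginal methods. The larger question is whether LeSS discards active predictors that a tractable joint analysis would have kept.

With $k$ active predictors of comparable size, marginal methods need a sample size of the optimal order $k\log p$ (Neykov, Lin and Liu, 2016), so the question is about exact performance. It also requires a restriction on the competitors, because in the linear model exhaustive search can succeed with fewer observations (Gamarnik and Zadik, 2022). The usual restriction is to polynomials of low degree. Bandeira {\em et al.} (2022) find the low-degree threshold for detecting a signal in sparse linear regression. It approaches the sample size at which marginal regression recovers the signal only as $\log k/\log p\to0$. Low-degree bounds for estimation (Schramm and Wein, 2022; Sohn and Wein, 2025) control the mean squared error of a polynomial.

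A screening rule, however, thresholds or ranks its statistics, and a polynomial with a poor mean squared error can have a very informative sign. Lower bounds for polynomial threshold functions are posed as an open problem by Wein (2025). Diakonikolas {\em et al.} (2025) obtain the first one, for testing a normal null against a uniformly random non-Gaussian direction. Their argument uses the independence of that direction from the null data. In screening, the data depend on the other active predictors whether or not the predictor in question is active.

In this work we show that, for random sparse coefficients and below an explicit sample size, every polynomial threshold decision of degree $p^{c}$, for a small $c>0$, has asymptotically the power function of a test based on one normal observation. That observation has the limiting distribution of the LeSS statistic. To our knowledge, this gives the first sharp recovery threshold against polynomial threshold functions of polynomially large degree.

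Section 2 gives the model and the main theorem. Section 3 applies it to screening, Section 4 gives examples, and Section 5 concludes. The proofs are in two appendices.

\section{Regression Model and Polynomial Decisions}

\subsection{The True Model}

The design $\X$ has $n$ independent rows $x_i\sim MVN(0,\Sigma)$ and columns $\X_1,\dots,\X_p$. The matrix $\Sigma$ is positive definite, with unit diagonal and largest eigenvalue at most $\kappa$. The coefficients are $\gamma_j=b_j/\sqrt k$, where the $b_j$ are independent of each other and of $\X$. With probability $1-k/p$, $b_j=0$. Otherwise $b_j$ is drawn from a symmetric distribution $\nu$ on $[-B,B]\setminus\{0\}$ with variance one. The active set is $S=\{j:b_j\ne0\}$. We keep $\kappa,B,\nu$ fixed and let $p\to\infty$. We write $P_{j,b}$ for the model in which $b_j$ is set to $b$, and $N$ for a standard normal variable. Norms of matrices are Frobenius norms unless stated otherwise.

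Given $(\X,\gamma)$, the responses $Y=(Y_1,\dots,Y_n)$ are independent. A {\em binary response} has
\[
Y_i\sim Ber\{H(x_i^T\gamma)\},
\]
where $H:\RR\to[0,1]$ is a fixed measurable function with $0<\pi_0=EH(N)<1$. It absorbs the intercept and the scale. A {\em general response} has an arbitrary conditional distribution given $x_i^T\gamma$, on a Euclidean space. This distribution may change with $p$.

Let $T_0\sim N(0,1)$, let $Y_0$ be the response generated from the index $T_0$, and put
\[
m(y)=E(T_0\mid Y_0=y),\qquad \rho^2=E\,m(Y_0)^2,\qquad \theta=\rho\sqrt{n/k}.
\]
For a binary response we label the classes so that $c_1=Cov(T_0,Y_0)\ge0$. Then
\begin{equation}\label{eq:rho}
m(y)=\frac{c_1(y-\pi_0)}{\pi_0(1-\pi_0)},\qquad \rho^2=\frac{c_1^2}{\pi_0(1-\pi_0)} .
\end{equation}
For links that are scale mixtures of normals, $c_1$ is the constant in Theorem 1 of Chang (2014), evaluated at $\gamma^T\Sigma\gamma=1$. Finally, let
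\[
\Lambda_b(x)=e^{b\theta x-b^2\theta^2/2},\qquad
\eta=\int E\min\Big\{1,\frac kp\,\Lambda_b(N+b\theta)\Big\}\,\nu(db).
\]
Thus $\eta$ is small when an observation $N+b\theta$ rarely overcomes the prior odds against a predictor being active.

\subsection{Polynomial Decisions}

A decision may make unrestricted use of {\em side information}. This consists of $Y$, an independent random seed, and preliminary statistics
\[
\tilde Z=\X^TA+\mathcal N,\qquad \|A\|\le D .
\]
Here $A$ is a matrix with $n$ rows, chosen as a function of $Y$ and the seed, and $\mathcal N$ has independent standard normal entries. For example, the side information can contain all $p$ LeSS statistics, with noise of standard deviation $1/D$.

A decision $\varphi\in\{0,1\}$ has {\em degree $D$} if, for each value of the side information, there is a nonzero real polynomial $f$ in the $np$ entries of $\X$, of degree at most $D$, such that $\varphi$ is constant on each connected component of $\{f\neq0\}$. All choices are measurable and may depend on $\Sigma$, $\nu$, $k$ and the response distribution. Thresholding a polynomial of degree $D$ is such a decision. A Boolean combination of $M$ decisions of degree $D$ with common side information has degree $MD$, by multiplying their polynomials. The class includes thresholded $t$-statistics of linear working models with up to a constant multiple of $D$ predictors, even when the model is chosen from the side information.

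The following is our main result. It follows from Lemmas \ref{lm:delete} and \ref{lm:zero}, and the proofs are in Appendix A.

\begin{thm}\label{th:main}
Consider a general response. Fix $c>0$ and suppose that
\begin{equation}\label{eq:cond}
k\le n,\qquad \frac nk\Big(\eta+\frac1k\Big)\le p^{-c}.
\end{equation}
Let $D=\lfloor p^{c/30}\rfloor$ and $p\ge p_0(c,\kappa,B)$. For every decision $\varphi$ of degree $D$ and every $j$, there is a function $\psi:\RR\to[0,1]$ such that
\[
P_{j,0}(\varphi=1)=E\psi(N),\qquad
\sup_{|b|\le B}\big|P_{j,b}(\varphi=1)-E\psi(N+b\theta)\big|\le D^{-1/3}.
\]
\end{thm}

The first identity is exact. This matters in screening, where the probability of retaining an inactive predictor is very small.

For the lemmas, assume the conditions of Theorem \ref{th:main} and fix the seed. Put $W=\X\Sigma^{-1/2}$ and regard $f$ as a polynomial in $W$. Call $\omega=(\gamma,W,Y,\tilde Z)$ a {\em state}, and define
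\[
u=\Sigma^{1/2}\gamma,\quad \sigma=\|u\|,\quad v=u/\sigma,\quad T=Wu,\quad \xi=T-m(Y),
\]
with $m$ applied coordinatewise. If $u=0$, read $u/\sigma$ and $u/\sigma^2$ as $0$. For $n\times p$ matrices $h$ define
\[
C_\omega h=D^{-8}h+\frac{D^2}{k}\,\xi\xi^Th+\frac{D^{14}n}{k}\,hvv^T,
\qquad |h|_\omega=\langle h,C_\omega^{-1}h\rangle^{1/2}.
\]
The unit ball of this norm is small in most directions and large in those that involve the unobserved vectors $\xi$ and $v$. For two states with the same $(Y,\tilde Z)$, put
\begin{equation}\label{eq:dist}
\dist(\omega,\omega')=D^{1/2}|W-W'|_\omega+\frac{D^6}{\sqrt k}\|\xi-\xi'\|+D^{12}\sqrt{\frac nk}\,\|v-v'\|.
\end{equation}
For other pairs the distance is infinite. The first lemma says that an active predictor can be made inactive by a short move, at the cost of one normal likelihood ratio.

\begin{lm}\label{lm:delete}
For each $j$ there is a distribution $Q$ of pairs $(\omega',V)$, with marginals $P_{j,0}$ and $N(0,1)$, that has the following property. For every $|b|\le B$ one can construct $\omega\sim P_{j,b}$, a state $\omega'$, a variable $V\sim N(b\theta,1)$ and an event $\mathcal G$ of probability at least $1-p^{-2}$, such that $\dist(\omega,\omega')\le1/8$ on $\mathcal G$ and
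\begin{equation}\label{eq:dom}
E[1_{\mathcal G}\,g(\omega',V)]\le e^{1/D}E_Q[g(\omega',V)\Lambda_b(V)]\qquad\text{for all measurable }g\ge0 .
\end{equation}
The same holds if one other $b_l$ is fixed throughout at a value in $[-B,B]$.
\end{lm}

\begin{lm}\label{lm:zero}
Let $f$ be a nonzero polynomial of degree at most $D$ determined by the side information. Under any $P_{j,b}$ with $|b|\le B$, with probability at least $1-D^{-2/5}$, $f$ has no zero in $\{W+h:|h|_\omega\le1/2\}$.
\end{lm}

To prove Lemma \ref{lm:zero} we measure $f$ in a Bargmann (1961) norm that is centered at the data and stretched along the unobserved directions. In this norm the gradient of $f$ is stable under short moves. Stability then prevents the gradient from aligning with the unobserved directions, much as differential privacy prevents overfitting (Dwork {\em et al.}, 2015). Local constancy of polynomials under a normal null goes back to Kane (2011), O'Donnell, Servedio and Tan (2020), and Kelley and Meka (2022). Yu and Zadik (2026) use stability to obtain mean squared error bounds. The new step here is to let the norm depend on the unobserved variables.

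\section{Variable Screenings}

Put $L=\log(p/k)$. Throughout this section,
\begin{equation}\label{eq:regime}
\frac{\log k}{\log p}\to\alpha\in(0,1),\qquad \frac{n}{kL}\to R\in(0,\infty).
\end{equation}
Since the predictors have variance one, we take the LeSS statistic to be the scaled covariance
\[
Z_j=\X_j^T(Y-\bar Y\mathbf 1)/\|Y-\bar Y\mathbf 1\| .
\]
A list $\hat S$ has degree $D$ if each decision ``$j\in\hat S$'' does. A ranking of the predictors has degree $D$ if each decision ``$j$ precedes $l$'' does, with common side information. Thresholding and ranking the $|Z_j|$ both have degree two. The proofs for this section are in Appendix B.

For $1\le d\le p$, define $t_d\ge0$ by $P(|N|\ge t_d)=d/p$, and let
\[
\mathrm{Pow}(d)=\int P(|N+b\theta|\ge t_d)\,\nu(db).
\]

\begin{thm}\label{th:roc}
Consider a binary response under (\ref{eq:regime}) with $RB^2\rho^2<2$. There is $c>0$ such that every list of degree $p^c$ with $E|\hat S|\le d$ satisfies
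\[
E|\hat S\cap S|\le k\{\mathrm{Pow}(d)+o(1)\}.
\]
A list $\{j:|Z_j|\ge t\}$ with expected size at most $d$ attains this bound up to $o(k)$. Its threshold $t\in[0,\infty]$ depends only on $n,p,k,d,\kappa$.
\end{thm}

In this range, then, neither knowledge of the link nor a joint polynomial analysis improves the asymptotic fraction of active predictors retained. The next theorem treats lists of fixed size.

\begin{thm}\label{th:rank}
Assume (\ref{eq:regime}).
\begin{enumerate}
\item[(a)] For a general response with $\limsup RB^2\rho^2<2$, there is $c>0$ such that the first $n$ predictors of any ranking of degree $p^c$ include $o(k)$ active predictors in expectation.
\item[(b)] For a binary response, suppose that $|b|\ge b_0$ on the support of $\nu$ and $Rb_0^2\rho^2>2$. If $d/k\to\infty$, the $d$ largest $|Z_j|$ include $\{1-o(1)\}k$ active predictors in expectation.
\end{enumerate}
\end{thm}

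Under (a), sure screening fails with probability tending to one, in particular for the customary list size $n/\log n$. When all nonzero coefficients have the same magnitude, we can take $B=b_0=1$. If $c_1>0$, the two parts then meet at
\begin{equation}\label{eq:nstar}
n^*=\frac{2\pi_0(1-\pi_0)}{c_1^2}\;k\log(p/k).
\end{equation}

With unequal magnitudes, fitting the large coefficients may expose smaller ones. This is the idea of iterated and conditional screening (Fan, Samworth and Wu, 2009; Barut, Fan and Verhasselt, 2016), and of successive decoding (Joseph and Barron, 2014). For $0\le q<1$ let
\[
H_q(x)=EH(x+\sqrt{1-q}\,N),\qquad
J(q)=E\,\frac{H_q'(U)^2}{H_q(U)\{1-H_q(U)\}},\qquad U\sim N(0,q).
\]
Here $H_q$ is the link that results from omitting predictors with total variance $1-q$, and $J(0)=\rho^2$. Suppose that $|b|$ takes finitely many values $w_1>\dots>w_r$ under $\nu$. Put
\[
q_i=\int_{|b|>w_i}b^2\,\nu(db),\qquad S_i=\{j:|b_j|\ge w_i\},\qquad S_0=\emptyset .
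\]
Let $i_*$ be the largest $i\in\{0,\dots,r\}$ such that $Rw_l^2J(q_l)>2$ for all $1\le l\le i$.

\begin{thm}\label{th:iter}
Consider a binary response under (\ref{eq:regime}), with $\Sigma=I$, finitely supported $\nu$, and $Rw_i^2J(q_i)\ne2$ for all $i$.
\begin{enumerate}
\item[(a)] Given $H$, $\nu$ and $k$, a procedure with $i_*$ rounds of residual screening, each costing $O(np)$ operations, returns $\hat S$ with $|\hat S\,\triangle\,S_{i_*}|=o_P(k)$.
\item[(b)] There is $c>0$ such that the first $n$ predictors of any ranking of degree $p^c$ include $o(k)$ members of $S\setminus S_{i_*}$ in expectation. This holds even if $S_{i_*}$, its coefficients and its columns are added to the side information.
\end{enumerate}
\end{thm}

\section{Examples}

For the probit link $H=\Phi$ we have $\rho^2=1/\pi$, so (\ref{eq:nstar}) is $2\pi k\log(p/k)$. For the noiseless link $H(t)=1(t>0)$ it is $\pi k\log(p/k)$. These values hold for independent predictors and for every autoregressive correlation of order one with a fixed parameter in $(-1,1)$.

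The linear model with error variance $\tau^2\ge0$ is a general response with $\rho^2=1/(1+\tau^2)$. For equal magnitudes and random signs, Theorem \ref{th:rank}(a) shows that polynomial rankings fail whenever $R<2(1+\tau^2)$.

Theorem \ref{th:main} also applies outside (\ref{eq:regime}). If the response depends on the index only through its absolute value, as in sparse phase retrieval, then $\rho=0$ and $\eta=k/p$. Condition (\ref{eq:cond}) holds for $k\le n\le\frac12p^{-c}\min(k^2,p)$. In this whole range a decision of degree $p^{c/30}$ retains a predictor with asymptotically the same probability whether it is active or not.

\section{Concluding Remarks}

The constant $c_1$ was introduced to describe the bias of least squares under a misspecified model. By (\ref{eq:nstar}) it also determines the sample size that all polynomial rankings of degree $p^c$ need when the coefficients have equal magnitude. With unequal magnitudes and independent predictors, the shape of the link enters through $J$, and only after the largest coefficients have been found.

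The results have limits. The exponent of the degree is small and has not been optimized. The lower bounds do not cover all polynomial-time methods, and we do not show that the lasso, exact likelihood fits or the procedure of Theorem \ref{th:iter}(a) have low degree. Compound symmetry is excluded by the bound on $\Sigma$. The positive results concern the fraction of active predictors retained, not the event that all are retained.

\section*{Appendix A}

Write $\chi=\sqrt n/k$, and let $s_j$ be the $j$th column of $\Sigma^{1/2}$, a unit vector. Since $\eta\ge k/(2p)$, condition (\ref{eq:cond}) gives
\[
k^{-1/2}\le\chi\le D^{-15},\qquad k\le n\le2p^{1-c}.
\]
We write $F\prec x$ if, for all fixed $q\ge1$ and $\varepsilon>0$, $(E|F|^q)^{1/q}\le p^\varepsilon x$ for large $p$. Then $P(|F|>p^\varepsilon x)$ is smaller than every power of $1/p$. All bounds are uniform given $c,\kappa,B$.

\begin{proof}[Proof of Theorem \ref{th:main}]
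Fix the seed and put $\psi(x)=E_Q[\varphi(\omega')\mid V=x]$. Then $E\psi(N)=P_{j,0}(\varphi=1)$ and $E_Q[\varphi(\omega')\Lambda_b(V)]=E\psi(N+b\theta)$.

Use the construction of Lemma \ref{lm:delete}. On $\mathcal G$ the two states have the same side information, and $|W-W'|_\omega\le1/8$. If the event of Lemma \ref{lm:zero} also occurs, $f$ does not vanish on the segment from $W$ to $W'$, so $\varphi(\omega)=\varphi(\omega')$. By (\ref{eq:dom}),
\[
P_{j,b}(\varphi=1)\le e^{1/D}E\psi(N+b\theta)+p^{-2}+D^{-2/5}.
\]
The same argument for $1-\varphi$ gives the lower bound. Finally, average $\psi$ over the seed.
\end{proof}

Three auxiliary lemmas are needed. Call $\gamma$ {\em typical} if $|\sigma-1|$ and all $|\langle s_j,u\rangle|$ are at most $k^{-1/2}\log p$. Put $\bar\xi=E(\xi\mid\gamma,Y)$.

\begin{lm}\label{lm:est}
The probability that $\gamma$ is atypical is smaller than every power of $1/p$, even if up to two of the $b_j$ are fixed in $[-B,B]$. Given any $\gamma$ with $|\sigma-1|\le2k^{-1/2}\log p$, and any matrix $A(Y)$ with $\|A\|\le1$,
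\[
\|\bar\xi\|\prec\sqrt{n/k},\qquad \|A^T\xi\|\prec\sqrt{n/k},\qquad
\|m(Y)\|/\sqrt k-\theta\prec\chi^{1/2}.
\]
\end{lm}

\begin{proof}
We have $E\sigma^2=1$, $Var(\sigma^2)\le B^2/k+2\kappa/p$ and $E\langle s_j,u\rangle^2\le\kappa/p$. So $\sigma-1$ and $\langle s_j,u\rangle$ have medians $O(k^{-1/2})$. Both are convex and $\sqrt{\kappa/k}$-Lipschitz in $(b_1,\dots,b_p)$. By Talagrand (1995), a convex $K$-Lipschitz function of independent variables in $[-B,B]$ differs from its median by more than $t$ with probability at most $4\exp\{-t^2/(16B^2K^2)\}$. Fixing two coordinates changes $u$ by $O(k^{-1/2})$. This proves the first claim.

Let $E_\sigma$ refer to one pair $(T_i,Y_i)$ with $T_i\sim N(0,\sigma^2)$, and let $\ell$ be its density relative to the case $\sigma=1$. This is a ratio of normal densities, so $E_1(\ell-1)^4$ and $E_\sigma(1-1/\ell)^4$ are $O(|\sigma-1|^4)$. By the inequalities of Jensen and H\"older, all moments of $m(Y_i)$ and $\xi_i$ are bounded. For bounded $g$, $E_1[g(Y_i)\xi_i]=0$, and hence
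\[
E_\sigma[g(Y_i)\xi_i]=E_\sigma[g(Y_i)\xi_i(1-1/\ell)]=O(|\sigma-1|)\,(E_\sigma g^2)^{1/2}.
\]
Thus $E_\sigma\bar\xi_i^2\prec1/k$. Since $\max_i|\bar\xi_i|\prec1$, Rosenthal's inequality gives $\|\bar\xi\|^2\prec n/k$.

Let $T'$ be a conditionally independent copy of $T$ given $Y$. By Jensen's inequality, the moments of $\|A^T(\xi-\bar\xi)\|$ are at most those of $\|A^T(T-T')\|$. Given $Y$, the differences $T_i-T_i'$ are independent and symmetric, and $\max_i|T_i-T_i'|\prec1$. Khintchine's inequality gives $\|A^T(\xi-\bar\xi)\|\prec1$, and the second bound follows.

Finally, H\"older's inequality gives $|E_\sigma m^2-\rho^2|=O(\rho|\sigma-1|)$, so $(E_\sigma m^2)^{1/2}-\rho\prec k^{-1/2}$. Also $\|m(Y)\|^2-nE_\sigma m^2\prec\sqrt n$. Therefore $\|m(Y)\|-\rho\sqrt n\prec n^{1/4}+\sqrt{n/k}$. Divide by $\sqrt k$.
\end{proof}

For a state $\omega$, let $\zeta=C_\omega^{1/2}(G_1+\mathrm iG_2)/\sqrt2$, where $G_1,G_2$ are independent standard normal matrices. On real polynomials of degree at most $D$, define the Hilbert norm
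\[
\|g\|_\omega^2=E_\zeta|g(W+\zeta)|^2 .
\]
Define a positive semidefinite operator $\Gamma_\omega$ on $n\times p$ matrices by
\[
\langle h,\Gamma_\omega h\rangle=\|\partial_hf\|_\omega^2/\|f\|_\omega^2,
\]
where $\partial_h$ is the directional derivative.

\begin{lm}\label{lm:norm}
\begin{enumerate}
\item[(i)] $\tr(C_\omega\Gamma_\omega)\le D$, and so $\tr\Gamma_\omega\le D^9$.
\item[(ii)] If $\tr(C_\omega\Gamma_\omega)<1/2$, then $f(W+h)\ne0$ whenever $|h|_\omega\le1/2$.
\item[(iii)] If $\dist(\omega,\omega')\le\epsilon$, then $e^{-4\epsilon}\Gamma_\omega\preceq\Gamma_{\omega'}\preceq e^{4\epsilon}\Gamma_\omega$.
\end{enumerate}
\end{lm}

\begin{proof}
Write $g(W+C_\omega^{1/2}x)=\sum_\beta g_\beta x^\beta$ in multi-index notation. Monomials in standard complex normal variables are orthogonal. Hence, with $e$ running over the coordinate matrices,
\begin{equation}\label{eq:fock}
\|g\|_\omega^2=\sum_\beta\beta!\,g_\beta^2,\qquad
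\sum_e\|\partial_{C_\omega^{1/2}e}\,g\|_\omega^2=\sum_\beta|\beta|\,\beta!\,g_\beta^2\le D\|g\|_\omega^2 .
\end{equation}
Taking $g=f$ gives (i). Under the condition of (ii), $\sum_{\beta\ne0}\beta!f_\beta^2<f_0^2=f(W)^2$. By the Cauchy--Schwarz inequality,
\[
|f(W+h)-f(W)|^2\le(e^{|h|_\omega^2}-1)\sum_{\beta\ne0}\beta!f_\beta^2<f(W)^2 .
\]

For (iii), (\ref{eq:fock}) shows that $\partial_h$ has operator norm at most $D^{1/2}|h|_\omega$. Translation by $\pm h$ is $\exp(\pm\partial_h)$. Moving the center from $W$ to $W'$ therefore changes the norm by a factor of at most $\exp(D^{1/2}|W-W'|_\omega)$ in either direction.

Let $D\delta$ be the sum of the last two terms of (\ref{eq:dist}). The number $\langle h,C_\omega h\rangle^{1/2}$ is the Euclidean norm of
\[
\big(D^{-4}h,\ Dk^{-1/2}h^T\xi,\ D^7(n/k)^{1/2}hv\big).
\]
Replacing $(\xi,v)$ by $(\xi',v')$ changes it by at most $\delta D^{-4}\|h\|$. So each of $C_\omega,C_{\omega'}$ is at most $(1+\delta)^2$ times the other. The polynomial norm increases with the covariance, by Jensen's inequality and the identity $Eg(x+\zeta)=g(x)$ for complex $x$. Multiplying the covariance by $(1+\delta)^2$ multiplies the norm by at most $(1+\delta)^D$. Altogether, $e^{-\epsilon}\|g\|_\omega\le\|g\|_{\omega'}\le e^\epsilon\|g\|_\omega$. The two states have the same $f$, so this applies to $f$ and to $\partial_hf$.
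\end{proof}

The next lemma is a form of the strong anticoncentration inequality of Kane (2011). We include the short proof.

\begin{lm}\label{lm:kane}
Let $F$ be a nonzero polynomial map of degree at most $D$ between Euclidean spaces, and let $G$ be standard normal. Then $E\{\|\nabla F(G)\|/\|F(G)\|\}^{1/2}=O(D)$, with an absolute constant.
\end{lm}

\begin{proof}
Suppose first that $F$ is scalar. With an independent copy $G'$, put $g(t)=F(G\cos t+G'\sin t)$. For each $t$, $(g(t),g'(t))$ is distributed as $(F(G),\langle\nabla F(G),G'\rangle)$. The function $e^{\mathrm iDt}g(t)$ is a polynomial in $e^{\mathrm it}$ with at most $2D$ roots $x_l$, so
\[
|g'(t)/g(t)|^{1/2}\le D^{1/2}+\sum_l|e^{\mathrm it}-x_l|^{-1/2}.
\]
Each summand has a uniformly bounded integral over $[0,2\pi]$. Averaging over $t$ proves the scalar case.

In general, apply this to $\langle\Xi,F\rangle$ for an independent standard normal vector $\Xi$. At a fixed point, $\|\nabla\langle\Xi,F\rangle\|^2\ge\|\nabla F\|^2/2$ with probability at least $1/12$, by the Paley--Zygmund inequality. Also $|\langle\Xi,F\rangle|\le3\|F\|$ with probability above $0.99$. Both events occur with probability above $0.07$, which gives the claim.
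\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:delete}]
Let $a_0=m(Y)/\|m(Y)\|$, or any fixed unit vector if $m(Y)=0$. To define $Q$, draw $\gamma'$ with $b_j=0$, draw $(T,Y)$ from their distribution given $\gamma'$, and draw an independent standard normal matrix $G'$. Put
\begin{equation}\label{eq:null}
W'=G'(I-v'v'^T)+Tu'^T/\sigma'^2,\qquad V=a_0^TG's_j,
\end{equation}
and draw $\tilde Z$ from its distribution given $(W',Y)$. This has the required marginals.

For the construction, draw $\gamma'$ in the same way, and let $\gamma$ agree with it except that $b_j=b$. Thus $u=u'+bk^{-1/2}s_j$. Atypical $\gamma'$ are excluded from $\mathcal G$. For them, draw $\omega$ and $V$ from their required conditional distributions and put $\omega'=\omega$.

Now fix a typical $\gamma'$. Then $\sigma^2-\sigma'^2\prec1/k$, and the angle $\vartheta$ between $v$ and $v'$ is $O(k^{-1/2})$. Write $v=v'\cos\vartheta+z'\sin\vartheta$ with a unit vector $z'\perp v'$, and put $z=z'\cos\vartheta-v'\sin\vartheta$. Then $z\perp v$ and $z-z'=(1-\cos\vartheta)z-v\sin\vartheta$.

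Draw $(T,Y)$ from their distribution given $\gamma$, and an independent standard normal matrix $G$. Put
\[
W=G(I-v'v'^T)+Gz'(z-z')^T+Tu^T/\sigma^2,\qquad
\tilde Z=\Sigma^{1/2}W^TA+\mathcal N .
\]
The rows of the sum of the first two terms of $W$ are standard normal on $v^\perp$. Hence $\omega=(\gamma,W,Y,\tilde Z)$ has the correct distribution. Define $W'$ and $V$ by (\ref{eq:null}) with $G'=G+b\theta a_0s_j^T$, and let $\omega'=(\gamma',W',Y,\tilde Z)$. Then $V\sim N(b\theta,1)$ and $\xi'=\xi$. Subtraction gives
\begin{equation}\label{eq:move}
W-W'=bk^{-1/2}\xi s_j^T-(\sin\vartheta)\,Gz'v^T+\mathcal E,
\end{equation}
where
\begin{align*}
\mathcal E={}&(1-\cos\vartheta)Gz'z^T+T\big(u/\sigma^2-u'/\sigma'^2-bk^{-1/2}s_j\big)^T\\
&+b\theta\langle s_j,v'\rangle a_0v'^T+b\big(\|m(Y)\|/\sqrt k-\theta\big)a_0s_j^T .
\end{align*}
The vector in parentheses in the second term equals $(\sigma^{-2}-\sigma'^{-2})u'+(\sigma^{-2}-1)bk^{-1/2}s_j$, and has norm $\prec1/k$. Thus the first three terms have norms $\prec\chi$. By Lemma \ref{lm:est}, $\|\mathcal E\|\prec\chi^{1/2}$.

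The definition of $C_\omega$ gives, for any matrix $h$ and vectors $x,y$,
\begin{equation}\label{eq:hnorm}
|h+\xi y^T+xv^T|_\omega\le D^4\|h\|+D^{-1}\sqrt k\,\|y\|+D^{-7}\sqrt{k/n}\,\|x\| .
\end{equation}
Consequently
\[
\dist(\omega,\omega')\prec D^{1/2}(D^4\chi^{1/2}+D^{-1}+D^{-7})+D^{12}\chi\prec D^{-1/2}.
\]

Given $\gamma'$, the density of $(T,Y,G',\tilde Z)$ relative to its distribution in the definition of $Q$ is $\Lambda_b(V)e^{\ell_1+\ell_2}$. The three factors come from $G'$, $T$ and $\tilde Z$, respectively. With $x=\sigma^2/\sigma'^2-1\prec1/k$,
\[
\ell_1=-\frac n2\log(1+x)+\frac{x\|T\|^2}{2\sigma^2}\prec\sqrt n\,|x|+nx^2\prec\chi .
\]
With $\Delta=\Sigma^{1/2}(W-W')^TA$, which is independent of $\mathcal N$, we have $\ell_2=\langle\mathcal N,\Delta\rangle+\|\Delta\|^2/2$. By (\ref{eq:move}) and Lemma \ref{lm:est},
\[
\|\Delta\|\prec D(\chi+k^{-1/2}+\chi^{1/2})\prec D^{-6},
\]
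so $\ell_2\prec D^{-6}$. Let $\mathcal G$ be the event that $\gamma'$ is typical, $\dist(\omega,\omega')\le1/8$ and $\ell_1+\ell_2\le1/D$. It has the required probability, and (\ref{eq:dom}) follows from the density. Fixing another coordinate changes nothing, by Lemma \ref{lm:est}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:zero}]
Work under $P_{j_0,b_0}$. Let $\Gamma_r$ ($n\times n$) and $\Gamma_c$ ($p\times p$) be the partial traces of $\Gamma=\Gamma_\omega$. With $e_i$ denoting coordinate vectors, they are defined by
\[
x^T\Gamma_rx=\sum_{j\le p}\langle xe_j^T,\Gamma(xe_j^T)\rangle,\qquad
y^T\Gamma_cy=\sum_{i\le n}\langle e_iy^T,\Gamma(e_iy^T)\rangle .
\]
Both have trace at most $D^9$ and satisfy Lemma \ref{lm:norm}(iii). With $\Pi h=h(I-vv^T)$,
\begin{equation}\label{eq:three}
\tr(C_\omega\Gamma)\le D^{-8}\tr(\Pi\Gamma)+\frac{2D^{14}n}{k}\,v^T\Gamma_cv+\frac{D^2}{k}\,\xi^T\Gamma_r\xi .
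\end{equation}
By Lemma \ref{lm:norm}(ii), it suffices to show that each term reaches $1/6$ with probability $O(D^{-1/2})$.

{\em The first term.} Condition on $(\gamma,T,Y,\tilde Z)$, which fixes $f$ and $C_\omega$. Before conditioning on $\tilde Z$, $W$ is normal with covariance $\Pi$. The statistic $\tilde Z$ is a linear map of $W$, of operator norm at most $\sqrt\kappa D$, plus standard normal noise. So $W$ remains normal, with covariance at least $\Pi/(1+\kappa D^2)$. Write $W$ as an affine function of a standard normal vector. Apply Lemma \ref{lm:kane} to the map that sends this vector to the polynomial $f(W+\cdot)$, normed by $(E_\zeta|f(W+\zeta)|^2)^{1/2}$. This gives
\[
E\{\tr(\Pi\Gamma)\}^{1/4}=O(D^{3/2}).
\]
The fourth root of the first term therefore has mean $O(D^{-1/2})$, and Markov's inequality applies.

{\em The second term.} Put $g_j=s_j^T\Gamma_cs_j$. Then
\[
g_j\le D^9,\qquad \sum_jg_j\le\kappa D^9,\qquad
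(u^T\Gamma_cu)^{1/2}\le\frac{B}{\sqrt k}\sum_{j\in S}g_j^{1/2}.
\]
For $j\ne j_0$, let $E_j$ refer to the construction of Lemma \ref{lm:delete}, with $b\sim\nu$ and $b_{j_0}$ fixed. Let $w=\min\{1,(k/p)\Lambda_b(V)\}$, so that $E_jw=\eta$ and $1/w\le1+p/\{k\Lambda_b(V)\}$. On $\mathcal G$, Lemma \ref{lm:norm}(iii) gives $g_j(\omega)\le2g_j(\omega')$. Hence, by (\ref{eq:dom}),
\[
\frac kp\,E_j\big[1_{\mathcal G}\,g_j(\omega)/w\big]\le Eg_j+2e^{1/D}E(g_j\mid b_j=0)\le6Eg_j .
\]
The Cauchy--Schwarz inequality now gives
\[
\sum_{j\ne j_0}\frac kp\,E_j\big[1_{\mathcal G}\,g_j(\omega)^{1/2}\big]\le(k\eta)^{1/2}(6\kappa D^9)^{1/2}.
\]
The index $j_0$ and the events $\mathcal G^c$ contribute at most $2D^{9/2}$ to $E\sum_{j\in S}g_j^{1/2}$. By (\ref{eq:cond}),
\[
E\Big(\frac{D^{14}n}{k}\,u^T\Gamma_cu\Big)^{1/2}
=O(D^{23/2})\Big\{\frac nk\Big(\eta+\frac1k\Big)\Big\}^{1/2}=O(D^{-7/2}).
\]
Since $v=u/\sigma$ and $\sigma\ge1/2$ for typical $\gamma$, Markov's inequality applies again.

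{\em The third term.} Fix a typical $\gamma$ and put $K=\xi^T\Gamma_r\xi$, which is integrable. For each $i$, draw $T_i'$ from the distribution of $T_i$ given $Y$, conditionally independently of $\omega$. Let
\[
\Delta_i=T_i-T_i',\qquad W^i=W-\Delta_ie_iv^T/\sigma .
\]
Couple the preliminary statistics of $W$ and $W^i$ by the usual symmetric maximal coupling. This gives an exchangeable pair of states $(\omega,\omega^i)$. Given $(W,W^i,Y)$, their preliminary statistics differ with probability $O(|\Delta_i|\,\|A^Te_i\|)$.

Let $F_i$ be the event that they differ or that $|\Delta_i|>\log p$. This event is symmetric in the pair. Since $\sum_i\|A^Te_i\|^2\le D^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fail}
\sum_iE[\Delta_i^21_{F_i}]=O(D\sqrt n).
\end{equation}
Outside $F_i$, (\ref{eq:dist}) and (\ref{eq:hnorm}) give
\[
\dist(\omega,\omega^i)\le\epsilon:=3D^{-13/2}\sqrt{k/n}\,\log p .
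\]

Put $h_i(\omega)=(\Gamma_r\xi)_i$ and $\lambda_i=(\Gamma_r)_{ii}$. Always $|h_i(\omega)|\le(\lambda_iK)^{1/2}$. Outside $F_i$, the change in $\Gamma_r$ lies between $\pm8\epsilon\Gamma_r$, so
\[
|h_i(\omega)-h_i(\omega^i)|\le8\epsilon(\lambda_iK)^{1/2}+2\lambda_i|\Delta_i| .
\]
Conditional independence and exchangeability give
\[
E[(\xi_i-\bar\xi_i)h_i(\omega)]=E[\Delta_ih_i(\omega)]
=\tfrac12E[\Delta_i\{h_i(\omega)-h_i(\omega^i)\}].
\]
By symmetry, the contribution of $F_i$ to the last expression is at most $E[1_{F_i}|\Delta_ih_i(\omega)|]$. Put $y_i=|\bar\xi_i|+|\Delta_i|(4\epsilon+1_{F_i})$ and sum over $i$. Since $\sum_i\lambda_i\le D^9$,
\[
EK\le\sum_iE[(\lambda_iK)^{1/2}y_i]+D^9\log^2p
\le\Big(D^9EK\sum_iEy_i^2\Big)^{1/2}+D^9\log^2p .
\]
Thus $EK\le D^9(\sum_iEy_i^2+2\log^2p)$. By Lemma \ref{lm:est} and (\ref{eq:fail}),
\[
\frac{D^2}{k}EK\prec\frac{D^{11}}{k}\Big(\frac nk+kD^{-13}+D\sqrt n\Big)
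=D^{11}(\chi^2+D^{-13}+D\chi)\prec D^{-2}.
\]
Markov's inequality bounds the last term of (\ref{eq:three}) and completes the proof.
\end{proof}

\section*{Appendix B}

Assume (\ref{eq:regime}). We first record three facts.

If $\limsup RB^2\rho^2<2$, then $B^2\theta^2\le2(1-2\delta)L$ for some fixed $\delta>0$ and all large $p$. Splitting according to whether $\log\Lambda_b$ exceeds $(1-\delta)L$ gives
\begin{equation}\label{eq:eta}
\eta\le e^{-\delta L}+e^{-\delta^2L/4}.
\end{equation}
Hence (\ref{eq:cond}) holds for some $c>0$.

Next, for a unit vector $a=a(Y)$,
\begin{equation}\label{eq:split}
a^T\X_j=a^TW(I-vv^T)s_j+(a^TWv)\langle v,s_j\rangle .
\end{equation}
Given $(\gamma,T,Y)$, the first term is $N(0,1-\langle v,s_j\rangle^2)$. The sum over $j$ of the squares of the second term has mean at most $\kappa n$. For $\epsilon>0$, therefore,
\begin{equation}\label{eq:count}
E\,\#\{j:|a^T\X_j|\ge t\}\le p\,P(|N|\ge t-\epsilon)+\kappa n/\epsilon^2 .
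\end{equation}

Finally, Lemma \ref{lm:est} gives $a_0^TT/\sqrt k=\theta+o_P(1)$. For a binary response the same holds with $a=(Y-\bar Y\mathbf1)/\|Y-\bar Y\mathbf1\|$, taken to be any fixed unit vector if $Y$ is constant. This follows from (\ref{eq:rho}), $\bar Y=\pi_0+O_P(k^{-1/2})$ and Lemma \ref{lm:est}. Under $P_{j,b}$ we have $\langle u,s_j\rangle=bk^{-1/2}+O_P(p^{-1/2})$ and $\sigma=1+O_P(k^{-1/2})$. Since $\theta=O(\sqrt L)$, for either choice of $a$,
\begin{equation}\label{eq:clt}
a^T\X_j-b\theta\ \Rightarrow\ N(0,1)\quad\text{under }P_{j,b},\text{ uniformly in }j\text{ and }b.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:roc}]
Let $\psi_j$ be given by Theorem \ref{th:main} for the decision ``$j\in\hat S$'', and put $\psi=(1-k/p)p^{-1}\sum_j\psi_j$. Then
\[
E\psi(N)\le d/p,\qquad
k^{-1}E|\hat S\cap S|=\int E\psi(N+b\theta)\,\nu(db)+o(1).
\]
The likelihood ratio $\int\Lambda_b(x)\,\nu(db)$ is even and nondecreasing in $|x|$. The Neyman--Pearson lemma gives the bound.

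If $d\ge4\kappa nL^3$, take $t=t_d+2/L$. The hazard rate of $|N|$ exceeds $1/2$, so (\ref{eq:count}) with $\epsilon=1/L$ bounds the expected list size by $de^{-1/(2L)}+\kappa nL^2\le d$. By (\ref{eq:clt}), this list attains the bound. For smaller $d$ we have $t_d^2\ge\{2-o(1)\}L$, so $\mathrm{Pow}(d)=o(1)$ and $t=\infty$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rank}]
(a) Take $\delta$ as in (\ref{eq:eta}) and $D$ as in Theorem \ref{th:main}, decreasing $c$ so that $D\le e^{\delta L}$. Let $M=\lfloor\sqrt D\rfloor$, and let $\hat S$ be the first $n$ predictors of a ranking of degree $M$. Append the column $Ma_0$ to $A$, which keeps $\|A\|\le D$. The side information now contains $\hat Z_j=a_0^T\X_j+N_j/M$, with independent standard normal $N_j$.

Fix $b$ in the support of $\nu$, and put
\[
\mathcal D=\{j:|\hat Z_j|\ge|b|\theta-L^{1/4}\}.
\]
By (\ref{eq:clt}), $P_{j,b}(j\in\mathcal D)\to1$. The argument for (\ref{eq:count}), with $\epsilon=1$ and normal variance at most $1+M^{-2}$, gives
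\[
E|\mathcal D|\le p^{1+o(1)}e^{-b^2\theta^2/2}.
\]
Here we used $n\le p^{1+o(1)}e^{-b^2\theta^2/2-2\delta L}$.

Define a new list $\hat S'$ as follows. If $|\mathcal D|\le M^2n$, it is $\mathcal D$. Otherwise, use the seed to draw $M$ members of $\mathcal D$ independently and uniformly, and retain the members of $\mathcal D$ that strictly precede all of them. This list has degree $M^2\le D$. It contains $\hat S\cap\mathcal D$ unless some draw falls in $\hat S$, which has conditional probability at most $1/M$. Moreover, for some fixed $c'>0$,
\[
E|\hat S'|\le M^2n+E|\mathcal D|/M\le p^{1-c'}e^{-b^2\theta^2/2}.
\]

Let $\psi$ be the average of the functions that Theorem \ref{th:main} gives for $\hat S'$. Then $E\psi(N)\le2p^{-c'}e^{-b^2\theta^2/2}$. Splitting according to whether $\Lambda_b$ exceeds $p^{c'/2}e^{b^2\theta^2/2}$, we get
\[
E\psi(N+b\theta)\le2p^{-c'/2}+P(b\theta N>\tfrac12c'\log p)\to0 .
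\]
Hence $p^{-1}\sum_jP_{j,b}(j\in\hat S)\to0$. Integrating over $\nu$ proves (a).

(b) Choose $\sqrt2<t<b_0\rho\sqrt R$. By (\ref{eq:count}) with $\epsilon=(t-\sqrt2)\sqrt L$, the set $\{j:|Z_j|\ge t\sqrt L\}$ has expected size $O(k)$. With probability tending to one it therefore lies among the first $d$ predictors. By (\ref{eq:clt}), it misses $o(k)$ active predictors in expectation. Since $|S|/k$ is uniformly integrable, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iter}]
Let $U\sim N(0,q)$ and $U'\sim N(0,1-q)$ be independent, and let $Y_0\sim Ber\{H(U+U')\}$. Differentiating the normal density gives $E(U'Y_0\mid U)=(1-q)H_q'(U)$. Hence
\begin{equation}\label{eq:J}
E\{E(U'\mid Y_0,U)^2\}=(1-q)^2J(q).
\end{equation}

(a) For $i\le i_*$, take $q=q_i$. Bounded Lipschitz functions are dense in $L^2$. By (\ref{eq:J}), we can choose such a function $h_i(Y_0,U)$ with $Eh_i^2=1$ and
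\[
\mu_i:=\sqrt R\,E(h_iU')/(1-q_i)>\sqrt2/w_i .
\]
Choose $t_i$ strictly between $\max(\sqrt2,w_{i+1}\mu_i)$ and $w_i\mu_i$, where $w_{r+1}=0$. Start from $\hat\gamma=0$. In round $i$, compute the residual vector $\hat h=h_i(Y,\X\hat\gamma)$ coordinatewise. For each $j$ with $\hat\gamma_j=0$ and $|\X_j^T\hat h|\ge t_i\sqrt{nL}$, set $\hat\gamma_j=w_ik^{-1/2}\operatorname{sign}(\X_j^T\hat h)$. At the end, return the support of $\hat\gamma$.

Let $\gamma^i$ be $\gamma$ restricted to $S_i$. We show by induction that, after round $i$, $\hat\gamma$ and $\gamma^i$ differ in $o_P(k)$ coordinates. Put $h=h_i(Y,\X\gamma^{i-1})$. Condition on $\gamma$, $Y$, the columns in $S_{i-1}$ and $\X(\gamma-\gamma^{i-1})$. As in (\ref{eq:split}), for $j\notin S_{i-1}$ the statistic $\X_j^Th/\sqrt{nL}$ is normal. By the law of large numbers, its mean is $b_j\{\mu_i+o_P(1)\}$ and its variance is at most $\{1+o_P(1)\}/L$, with errors common to all $j$. Fix a small $\epsilon>0$. Only $o_P(k)$ active predictors have a statistic farther than $\epsilon$ from $b_j\mu_i$. Since $t_i-\epsilon>\sqrt2$, only $o_P(k)$ inactive predictors have a statistic exceeding $t_i-\epsilon$ in absolute value.

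It remains to replace $h$ by $\hat h$. Since $\log\binom{p}{\lceil k\rceil}=O(n)$, normal concentration and a union bound show that all submatrices of $\X$ with $\lceil k\rceil$ columns have operator norm $O(\sqrt n)$, with probability tending to one. The induction hypothesis and the Lipschitz property then give $\|\hat h-h\|^2=o_P(n)$. Uniformly over sets $I$ of size $\lceil k\rceil$,
\[
\sum_{j\in I}\frac{\{\X_j^T(\hat h-h)\}^2}{nL}=o_P(n/L)=o_P(k).
\]
So only $o_P(k)$ statistics change by more than $\epsilon$. This completes the induction.

(b) Assume $i_*<r$, since otherwise there is nothing to prove. Write $q=q_{i_*+1}$, $w=w_{i_*+1}$ and $\pi_1=\nu(|b|\le w)$. Condition on $\gamma^{i_*}$. We may assume $|S_{i_*}|\le2k$ and $|\,\|\gamma^{i_*}\|^2-q|\le k^{-1/3}$, because the complementary event contributes $o(k)$ to the expectation.

The remaining $p'\sim p$ coefficients are independent, and $k'\sim\pi_1k$ of them are nonzero on average. After rescaling, they follow the model of Section 2.1 with $B'^2=w^2\pi_1/(1-q)$. Treat $Y_i$ together with the entries of $x_i$ in $S_{i_*}$ as a general response. The joint distribution of the two parts of the index and the binary response converges in total variation to that of $(U,U',Y_0)$, with bounded fourth moments. The minimum mean squared errors therefore converge, and (\ref{eq:J}) gives $\rho'^2\to(1-q)J(q)$. Since $R'=R/\pi_1$,
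\[
R'B'^2\rho'^2\to Rw^2J(q)<2 .
\]

Restrict the ranking to the remaining predictors. Substituting the revealed columns does not raise the degrees of its polynomials. It leaves them nonzero almost surely, because $\X$ has a density given $(\gamma,Y,\tilde Z)$. The noise in the rows of $\tilde Z$ indexed by $S_{i_*}$ becomes part of the seed. Theorem \ref{th:rank}(a) now applies, with a common exponent, along every sequence of values of $\gamma^{i_*}$ as above. This proves (b).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. {\em Comm. Pure Appl. Math.} 14.

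Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. {\em J. Amer. Statist. Assoc.} 111.

Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In {\em A Festschrift for Erich L. Lehmann}.

Chang, S.-M. (2014). Variable screenings in binary response regressions with multivariate normal predictors. arXiv preprint.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. {\em STOC}.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em J. Roy. Statist. Soc. B} 70.

Fan, J., Samworth, R. and Wu, Y. (2009). Ultrahigh dimensional feature selection: beyond the linear model. {\em J. Mach. Learn. Res.} 10.

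Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. {\em Ann. Statist.} 38.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. {\em Ann. Statist.} 50.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. {\em IEEE Trans. Inform. Theory} 60.

Kane, D. M. (2011). A small PRG for polynomial threshold functions of Gaussians. {\em FOCS}.

Kelley, Z. and Meka, R. (2022). Random restrictions and PRGs for PTFs in Gaussian space. {\em Computational Complexity Conference}.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\em Ann. Statist.} 17.

Neykov, M., Lin, Q. and Liu, J. S. (2016). Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.

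O'Donnell, R., Servedio, R. A. and Tan, L.-Y. (2020). Fooling Gaussian PTFs via local hyperconcentration. {\em STOC}.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. {\em Ann. Statist.} 50.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. {\em STOC}.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. {\em Publ. Math. IH\'ES} 81.

Wein, A. S. (2025). Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.

Yu, X. and Zadik, I. (2026). Stable algorithms lower bounds for estimation. arXiv:2603.22192.

}
\end{document}
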